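# A lower bound for convex data fitting with arbitrary penalties under random impulsive noise

Claude

*Autonomous unpublished manuscript*

This work determines how much can be gained by changing the fitting term, the penalty or the parameter choice in Tikhonov regularization with $L^1$ data fitting. The data are $n$ local averages in dimension $d$, each exact with probability $q$ and otherwise perturbed by a standard Gaussian variable. The forward operator may be nonlinear and is Lipschitz from $L^2$ to $H^k$, $k>d/2$. Over a sufficiently rich class of solutions of smoothness $s$, every pointwise convex, non-affine fitting term of at most exponential growth has worst-case error at least of order
$$\min\{(q^2n)^{-s/d},\ n^{-s/(2s+2k+d)}\},$$
whatever the penalty. For $q$ below a constant, this holds even if the regularization parameter is chosen with knowledge of the exact solution. Under a source condition, $L^1$ fitting with a quadratic penalty attains the bound, uniformly in $q$. All assumptions are verified for an inverse potential problem with $d\le3$ and $0<s\le2$. For this problem, with $s=2$ and $q$ not too small, a nonconvex fitting term replaces $q^2n$ by $qn/\log n$.

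## 1. Introduction

We study the accuracy of global minimizers of
$$(\mathcal P)\qquad \min_{u\in D}\ \|\Pi S(u)-y^\delta\|_{L^1}+\frac\alpha2\|u\|_{L^2}^2 .$$
Here $\Omega=(0,1)^d$, the set $D\subset L^2(\Omega)$ is closed, and $S:D\to L^2(\Omega)$ is continuous. The domain is divided into $n=h^{-d}$ dyadic cubes of side $h$, called elements. We write $v_i$ for the mean of $v$ over element $i$, and $\Pi v$ for the piecewise constant function with these values. The data are
$$y_i^\delta=S(u^\dagger)_i+\eta_i,\tag{1.1}$$
where the $\eta_i$ are independent, equal to zero with probability $q\in[0,1]$, and standard normal otherwise. The probability $q$ may depend on $n$.

Clason and Jin [5] proved that nonlinear $L^1$ fitting converges at the rate $\delta^{1/2}$ under a source condition, where $\delta$ is the $L^1$ norm of the noise. Their experiments use noise of the form (1.1), for which $\delta$ does not decrease under mesh refinement. Nevertheless, the mean error is only $3.5\cdot10^{-4}$ for $q=0.9$, and it grows to $8.3\cdot10^{-2}$ for $q=0.1$ [5, Table 1]. One may ask how the error depends on $n$ and $q$, and whether a different functional would do better.

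Sharper deterministic estimates for impulsive noise were obtained in [12, 14]. They require the large errors to be confined to a set of small measure, and [12] names lower bounds and stochastic noise models as open questions. In finite-dimensional linear regression, $q^2n$ is known to act as the sample size of $L^1$ and Huber estimators [8, 9], and statistical query lower bounds support this dependence [7]. The result closest to ours is due to Compton and Schramm [6, Thm. 4.6]. They show that an unpenalized estimator with any finite convex loss fails to recover $p$ regression coefficients exactly when the number of exact samples is below $c\sqrt{np}$. Barriers for convex penalties appear in [4], and the monotonicity of proximal maps of nonconvex penalties is used for lower bounds in denoising in [16].

For an ill-posed problem, one has to bound the size of the error in the presence of a penalty. We do this for all penalties at once, without convexity or continuity. Let $k$ be the smoothing order of $S$, let $s>0$ be the smoothness of the solution, and put
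$$m=k+s,\qquad \ell_*=\min\{(q^2n)^{-1/d},\ n^{-1/(2m+d)}\}.$$
Under Assumptions (A1)–(A3) below, we prove two matching statements.

- For a suitable $\alpha$, the minimizers of $(\mathcal P)$ have expected error $O(\ell_*^s)$, uniformly in $q$ (Theorem 2.3).
- Let $q$ be below a constant. For every convex, non-affine loss of at most exponential growth and every penalty, there is an exact solution for which, with probability tending to one, the entire regularization path stays at distance at least $c\ell_*^s$ (Theorem 3.1).

The second statement is the main result. Its proof uses only the order in which the penalty ranks the candidates.

As in [5], our model problem is the identification of the potential $u\in D=\{u\ge1\}$ in
$$-\Delta y+uy=1\ \text{ in }\Omega,\qquad \partial_\nu y=0\ \text{ on }\partial\Omega,\tag{1.2}$$
with $S(u)=y$, $d\le3$ and $k=2$. For $0<s\le2$, extend continuous functions on $\overline\Omega$ evenly and periodically, and set
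$$\|v\|_{\Lambda_s}=\|v\|_{L^\infty}+\sup_{x,\,t\ne0}\frac{|v(x+t)-2v(x)+v(x-t)|}{|t|^s},\qquad \mathcal U_s=\{u:\|u-2\|_{\Lambda_s}\le1\}.$$
The assumptions hold on $\mathcal U_s$. For $d=1$ and $s=2$, for example, the resulting order is $\min\{q^{-4}n^{-2},n^{-2/9}\}$.

*Remark* 1.1. In [5] the noise is scaled by the maximum of the exact data, and the state equation is discretized. We fix the noise amplitude and use the exact operator $S$, so that only the observations are discrete.

Section 2 contains the upper bound and Section 3 the lower bound. Section 4 shows that convexity of the loss cannot be omitted. The assumptions are checked for (1.2) in Appendix A.

## 2. Convergence rates

Let $\mathcal U\subset D$ be the class of exact solutions. Throughout, $n$ is sufficiently large, and $c,C$ are generic positive constants independent of $n$, $q$ and $u^\dagger\in\mathcal U$. We make the following assumptions for all $u\in D$ and $u^\dagger\in\mathcal U$.

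**(A1)** For an integer $k>d/2$,
$$\|S(u)-S(u^\dagger)\|_{H^k}\le C\|u-u^\dagger\|_{L^2}.$$

**(A2)** Problem $(\mathcal P)$ has a minimizer for all data and all $\alpha>0$, and there is $\vartheta<1$ such that for all $\ell\in(0,1]$,
$$\langle u^\dagger,u^\dagger-u\rangle_{L^2}\le\frac\vartheta2\|u-u^\dagger\|_{L^2}^2+C\ell^{s-k}\|S(u)-S(u^\dagger)\|_{L^1}+C\ell^{2s}.$$

This is a variational source condition in the spirit of [13]. For $s=k$, the inequality follows by Taylor expansion from the hypotheses of [5, Thm. 2.2], if these hold uniformly on $\mathcal U$. Those hypotheses are that $S'$ has Lipschitz constant $L$ and that $u^\dagger=S'(u^\dagger)^*w$ with $w\in L^\infty$ and $L\|w\|_{L^2}<1$.

We set
$$\kappa=q+\ell_*^m,\qquad \mathcal L(z)=\frac1n\sum_i\big(|z_i-\eta_i|-|\eta_i|\big).$$
Note that $h\le\ell_*\le1$ and $\kappa^2n\ell_*^d\ge1$. Two lemmas control the mean and the fluctuation of $\mathcal L$.

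**Lemma 2.1.** *For $z\in H^k(\Omega)$, we have $\mathbb E\mathcal L(z)\ge0$ and*
$$\mathbb E\mathcal L(z)\ge\kappa\big(2c_1\|z\|_{L^1}-Ch^k\|z\|_{H^k}-C\ell_*^m\big)$$
*with a constant $c_1>0$.*

*Proof.* The function $\Phi(t)=\mathbb E(|t-\eta_1|-|\eta_1|)$ is even and convex, and $\Phi(0)=0$. For a standard normal $\xi$, the second derivative of $\mathbb E|t-\xi|$ is twice the normal density. Hence for $0\le t\le1$,
$$\Phi(t)\ge c(qt+t^2)\ge c\kappa(t-\ell_*^m).$$
For $t\ge1$ the last bound persists with a smaller $c$, because $\Phi(t)\ge t\Phi(1)$ and $\kappa\le2$. Jensen's inequality gives $\mathbb E\mathcal L(z)\ge\Phi(\|\Pi z\|_{L^1})\ge0$.

A polynomial of degree less than $k$ is determined by its means on a patch with at least $k$ elements in each direction. The Bramble–Hilbert lemma on such patches therefore yields
$$\|z\|_{L^1}\le C\big(\|\Pi z\|_{L^1}+h^k\|z\|_{H^k}\big),$$
and the claim follows. □

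**Lemma 2.2.** *Let $\ell\ge h$, $t>0$ and $p=8k$. Put $N_\ell(z)=\|z\|_{L^1}+\ell^k\|z\|_{H^k}$ and*
$$W=\sup_{N_\ell(z)\le t}|\mathcal L(z)-\mathbb E\mathcal L(z)|.$$
*Then $(\mathbb EW^p)^{1/p}\le Ct\,(n\ell^d)^{-1/2}$.*

*Proof.* The functions $x\mapsto|x-\eta_i|-|\eta_i|$ are 1-Lipschitz and vanish at zero. Symmetrization and the contraction principle [15, Lem. 6.3, Thm. 4.12] give
$$\mathbb EW^p\le4^p\,\mathbb E\sup_{N_\ell(z)\le t}|\langle\varepsilon,z\rangle_{L^2}|^p,$$
where $\varepsilon$ is piecewise constant with independent random signs $\varepsilon_i$.

For dyadic $w\in[h,1]$, let $P_w$ be the $L^2$ projection onto piecewise polynomials of degree less than $k$ on the dyadic cubes of side $w$. Put $P_2=0$ and $z^w=(P_w-P_{2w})z$. Since $\varepsilon=P_h\varepsilon$,
$$\langle\varepsilon,z\rangle_{L^2}=\sum_w\langle P_w\varepsilon,z^w\rangle_{L^2}.$$
Each value of $P_w\varepsilon$ is a weighted sum of signs with variance at most $C/(nw^d)$. By Khintchine's inequality,
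$$(\mathbb E\|P_w\varepsilon\|_{L^p}^p)^{1/p}\le C(nw^d)^{-1/2}.$$

For $N_\ell(z)\le t$, we have $\|z^w\|_{L^1}\le Ct$ and $\|z^w\|_{L^2}\le Ct(w/\ell)^k$. The exponent $p'$ conjugate to $p$ lies in $(1,2)$, and Hölder's inequality gives
$$\|z^w\|_{L^{p'}}\le Ct\min\{(w/\ell)^{1/4},(w/\ell)^k\}.$$
We multiply the last two displayed bounds and sum over $w$. Since $1/4<d/2<k$, the sum is at most $Ct(n\ell^d)^{-1/2}$. □

The rate now follows by the standard localization argument for convex empirical criteria.

**Theorem 2.3.** *Assume (A1) and (A2). There is $a_0>0$ such that for all $q\in[0,1]$, $0<a\le a_0$ and $\alpha=a\kappa\ell_*^{k-s}$, every measurable choice $u_\alpha$ of a minimizer of $(\mathcal P)$ satisfies*
$$\sup_{u^\dagger\in\mathcal U}\mathbb E\|u_\alpha-u^\dagger\|_{L^2}\le\frac Ca\,\ell_*^s.$$

*Proof.* Let $\hat z=S(u_\alpha)-S(u^\dagger)$. Comparing $u_\alpha$ with $u^\dagger$ and using (A2) with $\ell=\ell_*$, we find
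$$\mathcal L(\hat z)+\frac{(1-\vartheta)\alpha}{2}\|u_\alpha-u^\dagger\|_{L^2}^2\le C_1a\kappa\big(\|\hat z\|_{L^1}+\ell_*^m\big).\tag{2.1}$$
By (A1), this implies $\Psi(\hat z)\le0$, where
$$\Psi(z)=\mathcal L(z)+c\alpha\|z\|_{H^k}^2-C_1a\kappa\big(\|z\|_{L^1}+\ell_*^m\big).$$
The function $\Psi$ is convex along rays from the origin, and $\Psi(0)\le0$. Thus $\Psi\le0$ on the segment from $0$ to $\hat z$.

Take $a_0=\min\{1,c_1/C_1\}$ and $\ell=T\ell_*$ with $T\ge1$. If $N_\ell(z)=t$ and $H=\|z\|_{H^k}$, Lemma 2.1 gives
$$\begin{aligned}\Psi(z)&\ge\kappa\big(c_1t-C\ell^kH+ca\ell_*^{k-s}H^2-C\ell_*^m\big)-W\\&\ge\kappa\big(c_1t-C_2T^{2k}\ell_*^m/a\big)-W.\end{aligned}$$
Choose $t=2C_2T^{2k}\ell_*^m/(c_1a)$. On the event $W<c_1\kappa t/2$, the right-hand side is positive, and so $N_\ell(\hat z)<t$. Then $\mathcal L(\hat z)\ge-W$, and (2.1) yields $\alpha\|u_\alpha-u^\dagger\|_{L^2}^2\le C\kappa t$, that is,
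$$\|u_\alpha-u^\dagger\|_{L^2}\le CT^k\ell_*^s/a.$$
By Lemma 2.2, the complementary event has probability at most $C(\kappa^2n\ell^d)^{-p/2}\le CT^{-4kd}$. Integrating this tail proves the claim. □

In particular, if $q>0$ is fixed and $s=k$, every sufficiently small fixed $\alpha$ gives the error $O(h^k)$.

## 3. Lower bound for convex data fitting

### 3.1. Efficient points

For $K\ge1$, we call a convex function $\rho:\mathbb R\to\mathbb R$ with $\rho(0)=0$ a *$K$-admissible loss* if its right derivative satisfies
$$\rho'(K)-\rho'(-K)\ge1/K,\qquad|\rho'(t)|\le Ke^{K|t|}\quad(t\in\mathbb R).\tag{3.1}$$
After subtracting a constant, every convex, non-affine function of at most exponential growth is admissible for some $K$. The absolute value is 1-admissible. So are the Huber functions $\max_{|p|\le1}(pt-\beta p^2/2)$, $0<\beta\le1$, which arise from the regularized primal-dual problem in [5].

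A *penalty* is any Borel function $R:D\to\mathbb R\cup\{+\infty\}$. The loss and the penalty may depend on $n$, $q$ and $\mathcal U$, but not on the data. Put
$$F(u)=\sum_i\rho\big(S(u)_i-y_i^\delta\big).$$
We call $u\in D$ *efficient* if $R(u)<\infty$ and
$$F(u)\le F(u')\quad\text{for all }u'\in D\text{ with }R(u')\le R(u).$$
Every minimizer of $F+\alpha R$ with finite value is efficient, for every $\alpha>0$. The same is true of every minimizer of $F$ under a constraint $R\le\lambda$. The events below that concern the existence of efficient points are analytic sets, and we use completed probability measures.

For dyadic $\ell$, divide $\Omega$ into $M=\ell^{-d}$ blocks $x_j+\ell\Omega$. The last assumption says that $\mathcal U$ contains the usual perturbations of smoothness $s$.

**(A3)** There is $y_0\in L^2(\Omega)$, and for each $\varphi\in C_c^\infty(\Omega)$ a constant $c_\varphi\in(0,1]$, such that for all dyadic $\ell$ and all $\theta\in\{0,1\}^M$, some $u_\theta\in\mathcal U$ satisfies
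$$S(u_\theta)=y_0+\zeta_\theta,\qquad\zeta_\theta(x)=c_\varphi\ell^m\sum_{j=1}^M\theta_j\,\varphi\Big(\frac{x-x_j}\ell\Big).$$

**Theorem 3.1.** *Assume (A1) and (A3), and let $K\ge1$. There are $c_*,q_0,C,n_0>0$ with the following property. For all $n\ge n_0$ and $q\in[0,q_0]$, every $K$-admissible loss and every penalty, there is $u^\dagger\in\mathcal U$ such that, with probability at least $1-Cn^{-1/2}$,*
$$\|u-u^\dagger\|_{L^2}\ge c_*\ell_*^s\qquad\text{for every efficient }u.$$

The proof combines concentration with a change of measure, following the pattern of strong converses in information theory [1]. It uses two classical results.

- *Bounded differences* [17]. If a function $f$ of independent variables changes by at most $c_i$ when the $i$th variable is changed, then $\mathbb P(f-\mathbb Ef\ge x)\le\exp(-2x^2/\sum c_i^2)$ for $x\ge0$.
- *Entropy* [3]. For $k>d/2$ and $0<t\le1$, the unit ball of $H^k(\Omega)$ is covered by at most $\exp(Ct^{-d/k})$ balls of radius $t$ in the supremum norm.

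### 3.2. Reduction to random signs

Fix $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[\frac14,\frac34]^d$. We call the corresponding part of each block its core. Two small constants $\gamma,\omega\in(0,1)$ will be chosen later. Until then, generic constants may depend on $K$ but not on $\gamma$ or $\omega$.

Choose a dyadic $\ell\in(\gamma\ell_*/2,\gamma\ell_*]$, and put
$$b=c_\varphi\ell^m,\qquad\Gamma=b\sqrt{nM}.$$
The definition of $\ell_*$ gives
$$qn\le\sqrt{\gamma nM},\qquad nb^2\le\gamma M,\qquad M\ge n^{d/(2m+d)}.\tag{3.2}$$
We take $q_0\le1/2$ so small and $n_0$ so large, depending on $\gamma$, that $\ell\ge4h$ and $b\le1/4$. The cores are then unions of elements.

Let $\mathcal N$ be the set of corrupted elements, and write $Y_i=y_i^\delta-(y_0)_i$. If $u^\dagger=u_\theta$, then $Y_i=\zeta_{\theta,i}$ for $i\notin\mathcal N$. The data are thus determined by $\theta$ and the pair $(\mathcal N,(Y_i)_{i\in\mathcal N})$, whose law we denote by $\mathbb P_\theta$.

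Let $\mathbb Q$ be the law under which $\mathcal N$ has the same distribution and the $Y_i$, $i\in\mathcal N$, are independent standard normal variables. The density $d\mathbb P_\theta/d\mathbb Q$ has second moment at most $e^{nb^2}$. Hence for every event $A$,
$$\mathbb P_\theta(A)\le e^{\gamma M/2}\,\mathbb Q(A)^{1/2}.\tag{3.3}$$

For $i\in\mathcal N$, write $Y_i=\varepsilon_it_i$ with $t_i=|Y_i|$. Let $G$ be the event that

1. at most $2\sqrt{\gamma nM}$ elements lie outside $\mathcal N$;
2. $\sum_{i\in\mathcal N}e^{2Kt_i}\le C_Kn$;
3. at least $c_Kn$ elements $i\in\mathcal N$ lie in the cores and satisfy $t_i>K+1$.

For suitable $c_K,C_K$, Chebyshev's inequality and (3.2) give
$$\mathbb P_\theta(G^c)\le C(\gamma n)^{-1/2}\quad\text{for all }\theta.\tag{3.4}$$

We now condition on a value of $(\mathcal N,(t_i))$ in $G$. Under $\mathbb Q$, the $\varepsilon_i$ are then independent uniform signs. Up to the end of Lemma 3.3, $\mathbb P$ and $\mathbb E$ refer to these signs. Define
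$$g_i(x)=\tfrac12\big(\rho(x-t_i)-\rho(x+t_i)\big),\qquad f_i(x)=\tfrac12\big(\rho(x-t_i)+\rho(x+t_i)\big),$$
so that $\rho(x-Y_i)=f_i(x)+\varepsilon_ig_i(x)$. By (3.1) and condition 2, the $g_i$ have Lipschitz constants $B_i$ on $[-1,1]$ with
$$\sum_{i\in\mathcal N}B_i^2\le Cn.\tag{3.5}$$
By convexity of $\rho$, we have $g_i'\le-1/(2K)$ on $[-1,1]$ whenever $t_i>K+1$.

Write $v(u)\in\mathbb R^n$ for the vector of element means of $S(u)-y_0$. Fix $e\in\mathbb R^n$ with $\|e\|_\infty\le1/2$, which stands for a possible error in the state. Set
$$D_\theta=\{u\in D:\ |v_i(u)-\zeta_{\theta,i}-e_i|\le\omega b\ \text{ for all }i\}.$$
For $u\in D_\theta$ and $v=v(u)$, define
$$X_\theta=\sum_{i\in\mathcal N}\varepsilon_i\big(g_i(\zeta_{\theta,i}+e_i)-g_i(e_i)\big),$$
$$V_\theta(u)=\sum_{i\notin\mathcal N}\rho(v_i)+\sum_{i\in\mathcal N}f_i(v_i)+\sum_{i\in\mathcal N}\varepsilon_i\big(g_i(v_i)-g_i(\zeta_{\theta,i}+e_i)\big).$$
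We have $|V_\theta(u)|\le Cn$. If the data are generated from any index $\theta'$, then for every $\theta$ and $u\in D_\theta$,
$$\Big|F(u)-X_\theta-V_\theta(u)-\sum_{i\in\mathcal N}\varepsilon_ig_i(e_i)\Big|=\Big|\sum_{i\notin\mathcal N}\big(\rho(v_i-\zeta_{\theta',i})-\rho(v_i)\big)\Big|\le C\sqrt\gamma\,\Gamma.\tag{3.6}$$
Thus the exact data affect the comparison of candidates only by a small multiple of $\Gamma$. The next lemma shows that the signs affect it by a fixed multiple of $\Gamma$, even within an exponentially sparse set of indices.

**Lemma 3.2.** *There are $\tau,\nu\in(0,1)$, depending only on $K$ and $d$, such that for every $\Theta\subset\{0,1\}^M$ with $|\Theta|\ge e^{-\nu M}2^M$ and every fixed $\theta^*$,*
$$\mathbb P\Big(X_{\theta^*}-\min_{\theta\in\Theta}X_\theta\le4\tau\Gamma\Big)\le e^{-\nu M}.$$

*Proof.* Grouping the terms by blocks gives $X_\theta=\sum_j\theta_jZ_j$, where the $Z_j$ are independent and symmetric. By (3.5), $\sum_j\mathbb EZ_j^2\le Cb^2n$.

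Let $n_j\le n/M$ be the number of elements of block $j$ counted in condition 3. Their signs enter $Z_j$ with coefficients of modulus at least $b/(2K)$. By Khintchine's inequality,
$$\sum_j\mathbb E|Z_j|\ge cb\sum_j\sqrt{n_j}\ge cb\sqrt{M/n}\,\sum_jn_j\ge32\tau\Gamma$$
for some $\tau\in(0,1)$.

Define $\bar\theta_j=1$ if $Z_j<0$ and $\bar\theta_j=0$ if $Z_j>0$, with ties decided by independent fair coins. Then $\bar\theta$ is uniform on $\{0,1\}^M$, and $\mathbb EX_{\bar\theta}\le-16\tau\Gamma$. Let $N$ be the Hamming distance from $\bar\theta$ to $\Theta$. The bounded differences inequality gives
$$e^{-\nu M}\le\mathbb P(N=0)\le\exp\big(-2(\mathbb EN)^2/M\big),$$
so $\mathbb EN\le\sqrt\nu M$. Moving from $\bar\theta$ to a nearest point of $\Theta$ changes $X$ by at most $(N\sum_jZ_j^2)^{1/2}$. For small $\nu$, the Cauchy–Schwarz inequality therefore yields
$$\mathbb E\min_{\theta\in\Theta}X_\theta\le-16\tau\Gamma+C\nu^{1/4}\Gamma\le-8\tau\Gamma.$$

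Since $\mathbb EX_{\theta^*}=0$, the variable $X_{\theta^*}-\min_\Theta X_\theta$ has mean at least $8\tau\Gamma$. Changing $\varepsilon_i$ changes it by at most $4bB_i$. By (3.5), the probability in question is at most $\exp(-c\tau^2M)$, and it remains to decrease $\nu$ if necessary. □

### 3.3. Elimination of the penalty

Let $I$ be an interval of length $\tau\Gamma$. Denote by $A_\theta(e,I)$ the event that some $u\in D_\theta$ with $V_\theta(u)\in I$ is efficient for the data generated from $\theta$.

**Lemma 3.3.** *If $\omega$ and $\gamma$ are sufficiently small, depending only on $K$ and $d$, then*
$$2^{-M}\sum_\theta\mathbb P\big(A_\theta(e,I)\big)\le5e^{-\nu M}.$$

*Proof.* Let $\Theta$ be the set of indices with $\mathbb P(A_\theta(e,I))>4e^{-\nu M}$. It suffices to show that $|\Theta|<e^{-\nu M}2^M$. Suppose the contrary.

For each $\theta\in\Theta$ and each of the finitely many sign vectors $\varepsilon\in A_\theta(e,I)$, choose a point $u(\theta,\varepsilon)$ as in the definition of this event. Let $\lambda_\theta$ be a median of $R(u(\theta,\varepsilon))$ conditional on $A_\theta(e,I)$. Then both events
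$$A_\theta^-=A_\theta(e,I)\cap\{R(u(\theta,\varepsilon))\le\lambda_\theta\},\qquad A_\theta^+=A_\theta(e,I)\cap\{R(u(\theta,\varepsilon))\ge\lambda_\theta\}$$
have probability greater than $2e^{-\nu M}$.

Consider
$$W_\theta=\inf\{V_\theta(u):u\in D_\theta,\ R(u)\le\lambda_\theta\}.$$
The infimum is taken over a nonempty set that does not depend on the signs. Changing $\varepsilon_i$ therefore changes $W_\theta$ by at most $2\omega bB_i$. For small $\omega$,
$$\mathbb P\big(|W_\theta-\mathbb EW_\theta|\ge\tau\Gamma\big)\le2\exp(-c\tau^2M/\omega^2)\le e^{-2M}.$$
On $A_\theta^-$ we have $W_\theta\le\sup I$. Since $\mathbb P(A_\theta^-)>e^{-2M}$, it follows that $\mathbb EW_\theta\le\sup I+\tau\Gamma$. Consequently,
$$W_\theta\le\sup I+2\tau\Gamma\quad\text{for all }\theta\in\Theta,\tag{3.7}$$
except on an event of probability at most $2^Me^{-2M}\le e^{-\nu M}$.

Now let $\theta^*$ maximize $\lambda_\theta$ over $\Theta$. This index does not depend on the signs. On $A_{\theta^*}^+$, the point $u^*=u(\theta^*,\varepsilon)$ is efficient for the data generated from $\theta^*$, and $R(u^*)\ge\lambda_\theta$ for every $\theta\in\Theta$. For these data, we therefore have $F(u^*)\le F(u)$ for every $u$ occurring in any of the infima $W_\theta$.

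Take $\gamma$ so small that the bound in (3.6) is at most $\tau\Gamma/2$. On $A_{\theta^*}^+$ we obtain
$$X_{\theta^*}+V_{\theta^*}(u^*)\le X_\theta+W_\theta+\tau\Gamma\quad\text{for all }\theta\in\Theta.$$
Together with $V_{\theta^*}(u^*)\ge\sup I-\tau\Gamma$ and (3.7), this shows that $X_{\theta^*}-\min_\Theta X_\theta\le4\tau\Gamma$ with probability greater than $e^{-\nu M}$. This contradicts Lemma 3.2. □

*Proof of Theorem 3.1.* Fix $\omega$ and $\gamma\le\nu/4$ as in Lemma 3.3. For a constant $c'>0$, let $A_\theta$ be the event that, for the data generated from $\theta$, some efficient $u$ satisfies $\|u-u_\theta\|_{L^2}<c'\ell^s$.

By (A1), for such $u$ the function $S(u)-S(u_\theta)$ lies in the ball of $H^k$ with center zero and radius $Cc'\ell^s$. Cover this ball by balls of radius $\omega b$ in the supremum norm. By the entropy bound, their number can be taken to be at most
$$\exp\big(C(c'/\omega)^{d/k}M\big)\le e^{\gamma M},$$
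once $c'$ is small enough. The element means of their centers form a family of vectors $e$ that does not depend on $\theta$. For large $n$, the Sobolev embedding allows us to assume $\|e\|_\infty\le1/2$.

Next, cover the range $[-Cn,Cn]$ of the functions $V_\theta$ by intervals $I$ of length $\tau\Gamma$. Since $\Gamma\ge c_\varphi h^m$, their number is polynomial in $n$. By (3.2), it is at most $e^{\gamma M}$ for large $n$.

Conditional on any value of $(\mathcal N,(t_i))$ in $G$, the event $A_\theta$ is contained in the union of the corresponding events $A_\theta(e,I)$. Lemma 3.3 and integration over the conditioning give
$$2^{-M}\sum_\theta\mathbb Q(A_\theta\cap G)\le5e^{(2\gamma-\nu)M}.\tag{3.8}$$
By (3.3), (3.4) and Jensen's inequality,
$$2^{-M}\sum_\theta\mathbb P_\theta(A_\theta)\le\sqrt5\,e^{(3\gamma-\nu)M/2}+Cn^{-1/2}\le Cn^{-1/2}.$$
Hence some $\theta$ satisfies $\mathbb P_\theta(A_\theta)\le Cn^{-1/2}$. We take $u^\dagger=u_\theta$ and $c_*=c'(\gamma/2)^s$. □

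*Remark* 3.4. Given a list of at most $n$ pairs of $K$-admissible losses and penalties, the conclusion holds for all of them simultaneously, with a single $u^\dagger$. Indeed, $G$ is common to all pairs, and (3.8) only acquires a factor $n$. Thus one may also select the Huber parameter from a finite continuation sequence after seeing the data.

**Corollary 3.5.** *Assume (A1)–(A3), and let $K\ge1$. Uniformly in $q\in[0,1]$,*
$$c\,\ell_*^s\le\inf_{\rho,R,\hat u}\ \sup_{u^\dagger\in\mathcal U}\mathbb E\|\hat u(y^\delta)-u^\dagger\|_{L^2}\le C\ell_*^s.$$
*The infimum is over all $K$-admissible losses, all penalties and all measurable rules $\hat u$ that select an efficient point. The order is attained by $(\mathcal P)$ with $\alpha=a_0\kappa\ell_*^{k-s}$.*

*Proof.* Theorem 2.3 gives the upper bound, and Theorem 3.1 gives the lower bound for $q\le q_0$.

For $q>q_0$, we have $\ell_*\le Ch$. Apply (A3) with $\ell=h$ and a nonzero $\varphi$ of mean zero. The indices $(0,\dots,0)$ and $(1,\dots,1)$ produce the same law of the data. Their states are at least $ch^s$ apart in $H^k$, so by (A1) the two solutions are at least $ch^s$ apart in $L^2$. The triangle inequality completes the proof. □

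## 4. A nonconvex example

The data contain more information than a convex loss can extract. To show this, we use the loss that counts the mismatched data. A rate of the following type is known for manifold estimation with a fixed proportion of clutter [10], and the count of accidental matches is the connect-the-dots argument of [2].

**Proposition 4.1.** *Consider (1.2) with $d\le3$ and $u^\dagger\in\mathcal U_2$. Let $\rho(t)=1$ for $t\ne0$ and $\rho(0)=0$, and let $R$ be zero on $\mathcal U_2$ and $+\infty$ elsewhere. If $q\ge C_0n^{-(4-d)/(4+d)}$ with $C_0$ sufficiently large, then with probability at least $1-C/n$, every efficient $u$ satisfies*
$$\|u-u^\dagger\|_{L^\infty}\le C\Big(\frac{\log n}{qn}\Big)^{2/d}.$$

*Proof.* The efficient points are the elements of $\mathcal U_2$ that match the largest number of data. For $u\in\mathcal U_2$, put $z=S(u)-S(u^\dagger)$ and $A=\|z\|_{L^\infty}\le1$. Lemma A.1 gives $\|\Delta^2z\|_{L^\infty}\le C$. The Landau inequalities for periodic functions yield
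$$\|\Delta z\|_{L^\infty}\le C\big(A\|\Delta^2z\|_{L^\infty}\big)^{1/2}\le CA^{1/2},\qquad\|\nabla z\|_{L^\infty}\le C\big(A\|\Delta z\|_{L^\infty}\big)^{1/2}\le CA^{3/4}.$$
By (A.1) below, $\|u-u^\dagger\|_{L^\infty}\le CA^{1/2}$. Moreover, if $A>0$, then $z$ has no zero on some dyadic cube of side at least $cA^{1/4}$.

The following statements hold simultaneously with probability at least $1-C/n$.

1. Every dyadic cube of side $w$ with $qnw^d\ge16\log n$ contains at least $qnw^d/2$ exact data.
2. For every $t\in[0,1]$, at most $C(nt+\log n)$ corrupted elements have $|\eta_i|\le t$.
3. No element of $\mathcal U_2$ matches more than $Cn^{d/(4+d)}$ corrupted data.

The first two follow from Chernoff's inequality, with a union bound over cubes and over dyadic $t\ge1/n$, respectively. For the third, let $t=n^{-4/(4+d)}$. Since $S(\mathcal U_2)$ is bounded in $H^4$, it is covered by $\exp(Cnt)$ balls of radius $t$ in the supremum norm. For each center, the number of corrupted data within $t$ of its element means has expectation at most $nt$. Chernoff's inequality and a union bound give statement 3.

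Let $u$ be efficient, and suppose that $qnA^{d/4}\ge C_3\log n$ with $C_3$ large. On the cube without zeros, $u$ misses at least $cqnA^{d/4}$ exact data. Since it matches at least as many data as $u^\dagger$, it must match at least that many corrupted ones. Thus
$$cqnA^{d/4}\le C\min\{nA+\log n,\ n^{d/(4+d)}\}.$$
The logarithm can be absorbed, so the first bound gives $A^{d/4}\ge cq^{d/(4-d)}$. The second then gives $q\le Cn^{-(4-d)/(4+d)}$, which is excluded for large $C_0$. Hence $A\le C(\log n/(qn))^{4/d}$, and the claim follows. □

For instance, let $q=n^{-1/8}$ and $s=2$. The best order for admissible convex losses is $n^{-3/(2d)}$, whereas the counting loss achieves $(\log n)^{2/d}n^{-7/(4d)}$. Theorem 3.1 therefore fails for this loss.

## 5. Conclusion

Under (A1)–(A3) and the noise model (1.1), the worst-case order of the $L^1$ functional of [5], with a suitable $\alpha$, cannot be improved by another admissible convex loss, another penalty or another parameter choice. For $q\ge n^{-m/(2m+d)}$, the best of these methods has the accuracy of $q^2n$ exact samples, although about $qn$ are present. For smaller $q$, the exact samples do not improve their order at all. The model problem shows that a nonconvex loss can do better by a power of $n$.

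The results concern global minimizers and a worst case over $\mathcal U$, and the parameter in Theorem 2.3 uses the order of magnitude of $q$. We have not addressed an adaptive choice of this parameter or the cost of minimizing the counting loss.

## A. Verification of the assumptions for the model problem

Let $S$ be given by (1.2), with $d\le3$. Even reflection turns (1.2) into a periodic problem, so that elliptic estimates on the torus apply.

**Lemma A.1.** *For $0<s\le2$, Assumptions (A1)–(A3) hold with $k=2$ and $\mathcal U=\mathcal U_s$. Moreover, $S(u)\ge1/3$ on $\mathcal U_s$, and $\|\Delta^2S(u)\|_{L^\infty}+\|S(u)\|_{H^4}\le C$ on $\mathcal U_2$.*

*Proof.* The weak maximum principle gives $0\le S(u)\le1$ on $D$, and $S(u)\ge1/3$ if in addition $u\le3$. For $u\in\mathcal U_s$ and $y=S(u)$, the function $\Delta y=uy-1$ is uniformly bounded, and hence so is $\nabla y$. If $s=2$, then $u$ is bounded in $W^{2,\infty}$ of the torus, and
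$$\Delta^2y=y\Delta u+2\nabla u\cdot\nabla y+u\Delta y$$
is bounded as well. This proves the last assertions.

*Assumption (A1).* Let $y^\dagger=S(u^\dagger)$ and $z=S(u)-y^\dagger$. Then
$$-\Delta z+u^\dagger z=-(u-u^\dagger)S(u).\tag{A.1}$$
The right-hand side has $L^2$ norm at most $\|u-u^\dagger\|_{L^2}$, and $1\le u^\dagger\le3$. The $H^2$ estimate gives (A1).

*Assumption (A2).* Minimizers exist because $D$ is weakly closed and $S$ is completely continuous [5, Lem. A.2]. No smallness condition is needed for the inequality; for a related observation on this equation, see [11].

Let $u_\ell$ be the convolution of $u^\dagger$ with a smooth radial mollifier of width $\ell$. The mollifier and its second derivatives are even, and the latter have mean zero. The bound on second differences therefore gives
$$\|u^\dagger-u_\ell\|_{L^\infty}\le C\ell^s,\qquad\|u_\ell\|_{W^{2,\infty}}\le C\ell^{s-2}.$$
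Thus $g=u_\ell/y^\dagger$ satisfies $|g|\le9$ and $|\Delta g|\le C\ell^{s-2}$. Testing (A.1) with $g$, we obtain
$$\langle u_\ell,u-u^\dagger\rangle_{L^2}=\langle\Delta g-u^\dagger g,z\rangle_{L^2}-\langle g(u-u^\dagger),z\rangle_{L^2}.$$
Since $|z|\le1$, we have $\|z\|_{L^2}^2\le\|z\|_{L^1}$. Hence
$$|\langle u^\dagger,u-u^\dagger\rangle_{L^2}|\le C\ell^{s-2}\|z\|_{L^1}+C\big(\ell^s+\|z\|_{L^1}^{1/2}\big)\|u-u^\dagger\|_{L^2}.$$
Young's inequality and $\ell^{s-2}\ge1$ give (A2) with $\vartheta=1/2$.

*Assumption (A3).* Take $y_0=1/2$. The bumps in $\zeta_\theta$ have disjoint supports. Consequently, $\zeta_\theta$ and $\Delta\zeta_\theta$ are bounded by $Cc_\varphi\ell^s$, and their second differences with step $t$ are bounded by
$$Cc_\varphi\min\{\ell^s,\ell^{s-2}|t|^2\}\le Cc_\varphi|t|^s,$$
where $C$ depends on $\varphi$. Define
$$u_\theta=\frac{1+\Delta\zeta_\theta}{\frac12+\zeta_\theta}=2+\frac{2\Delta\zeta_\theta-4\zeta_\theta}{1+2\zeta_\theta}.$$
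The space $\Lambda_s$ is a Hölder–Zygmund space for $s<2$ and a space of $W^{2,\infty}$ functions for $s=2$, so multiplication is bounded on it. A Neumann series gives $\|u_\theta-2\|_{\Lambda_s}\le1$ for small $c_\varphi$. By construction, $S(u_\theta)=\frac12+\zeta_\theta$. □
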